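\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title[Regularization under Inexact Sampling]{On the Instability of the Regularization Effect of Stochastic Gradient Descent under Inexact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65K10, 90C15}
\keywords{Stochastic Gradient Descent, Kaczmarz method, adaptive sampling, last iterate, lower bounds}

\begin{abstract}
We consider the randomized Kaczmarz form of stochastic gradient descent for a consistent system $Ax=b$ of full column rank. With the standard sampling, the expected squared residual is $O(1/k)$ regardless of the condition number. We determine what remains if the sampling may depend on time and on the past, and reproduces $A^TA/\|A\|_F^2$ only up to factors $1\pm\delta$. We prove
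$$ \E\,\|Ax_k-b\|^2 \leq C\,\|A\|^2 \left(1+k/N\right)^{-\sqrt{1-\delta^2}}\,\|x_0-x\|^2,$$
where the explicit time scale $N$ is at most the number of rows if these are unit vectors. We construct overdetermined systems that attain this bound up to a constant depending on $\delta$. On them, the expected squared residual \emph{grows} by a factor of order $(k/N)^{1-\sqrt{1-\delta^2}}$. Growth by a factor of order at least $(k/n)^{\delta^2/\pi^2}$ already occurs for positive definite $n\times n$ matrices with unit rows and independent draws from predetermined probabilities in $[(1-\delta)/n,(1+\delta)/n]$. The examples depend on the horizon. In them, energy cascades from small singular values to large ones.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Stochastic Gradient Descent.}
Let $A\in\R^{m\times n}$ have rank $n$ and nonzero rows $a_1,\dots,a_m$, and let $b=Ax$. We write $\hat a_i=a_i/\|a_i\|$; norms without a subscript are Euclidean or operator norms. The randomized Kaczmarz method selects an index $i$ and projects onto the solutions of the $i$-th equation,
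$$ x_{k+1}=x_k+\frac{b_i-\ip{a_i}{x_k}}{\|a_i\|^2}\,a_i .$$
The error $r_k=x_k-x$ then satisfies $r_{k+1}=r_k-\ip{\hat a_i}{r_k}\hat a_i$. The \emph{standard sampling} of Strohmer \& Vershynin \cite{strohmer} draws $i$ with probability $\|a_i\|^2/\|A\|_F^2$, independently at each step. This is a stochastic gradient descent for $\|Ax-b\|^2$, see \cite{need}. The residual $Ar_k$ often becomes small long before the error does, and Steinerberger explained this by an inequality.

\begin{thm}[\cite{stein2}]
Let $\alpha=\max_i\|A\hat a_i\|^2$. Under the standard sampling, given $x_k$,
$$ \E\,\|Ar_{k+1}\|^2\leq\left(1+\frac{\alpha}{\|A\|_F^2}\right)\|Ar_k\|^2-\frac{2}{\|A\|_F^2}\|A^TAr_k\|^2 .$$
\end{thm}

The negative term removes the components along large singular vectors. The long-time form of this regularization effect was recently established by Derezi\'nski \& Dong \cite{dd2}: under the standard sampling,
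\begin{equation}\label{eq:dd}
\E\,\|Ar_k\|^2\leq\frac{3\,\|A\|_F^2}{k+1}\,\|r_0\|^2 .
\end{equation}

The negative term in Steinerberger's inequality is a perfect square because the expected projection is exactly $M=A^TA/\|A\|_F^2$. We ask whether the regularization depends on this exactness. Let $p_k(i)$ be the conditional probability, given the past, of selecting row $i$ at step $k$. For $0\leq\delta<1$, we call a sampling rule \emph{$\delta$-accurate} if, almost surely and for all $k$,
\begin{equation}\label{eq:acc}
(1-\delta)M\preceq M_k:=\sum_{i=1}^m p_k(i)\,\hat a_i\hat a_i^T\preceq(1+\delta)M .
\end{equation}
This holds if every $p_k(i)$ is within a factor $1\pm\delta$ of its standard value, and for square matrices the two conditions are equivalent. For tall matrices, \eqref{eq:acc} also allows sampling from changing, spectrally representative subsets of the rows.

Several familiar estimates barely notice $\delta$. Since
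$$\|r_{k+1}\|^2=\|r_k\|^2-\ip{\hat a_i}{r_k}^2,$$
the exponential rate of \cite{strohmer} and the $1/k$ rate for the averaged iterate lose only a factor $1-\delta$. Steinerberger's inequality remains true with $(1+\delta)\alpha+2\delta\|A\|^2$ in place of $\alpha$, by the same proof. Even \eqref{eq:dd} loses only a factor $1-\delta$ if one \emph{fixed} $\delta$-accurate distribution is used throughout. We show that once the distribution may vary, \eqref{eq:dd} fails by a power of $k$ for every $\delta>0$, and we find the power.

\subsection{A Motivating Example.}
Take the two rows $a_\pm=(\eta,\pm\sqrt{1-\eta^2})$ with $\eta\ll1$, and let $r_0=(1/\eta,0)$. The error is a small singular vector and the residual is $(1,1)$. For a long time the first coordinate hardly moves, and the residual jumps between approximately $(0,2)$ and $(2,0)$. With equal probabilities its mean stays near $(1,1)$. With probabilities $(1\pm\delta)/2$ its mean moves to
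$$ (1-\delta,\,1+\delta)=(1,1)+\delta\,(-1,1).$$
The small singular direction has fed the large one at almost no cost to itself, and the squared norm of the mean residual has increased by the factor $1+\delta^2$.

This suggests repeating the step on a faster time scale, with the enlarged residual as the new source. In $t$ passes over the data there is room for about $\log t$ time scales, so one may hope to gain a factor $t^{c\delta^2}$.

The example shows a second effect. The iterate moves only when the selected row differs from the previous one. A rule that remembers its last choice can therefore change the speed of the method without favoring either row on average. Our sharp example combines the two effects.

\subsection{Related results.}
The rapid decay along large singular vectors was studied by Jiao, Jin \& Lu \cite{jiao} and by Steinerberger \cite{stein1,stein2}. Condition-free rates for the last iterate were improved from $k^{-1/4}$ (Evron et al.\ \cite{evron}) to $k^{-1/2}$ (Attia, Schliserman, Sherman \& Koren \cite{attia}), to slightly better than $k^{-3/4}$ \cite{dd1}, and finally to \eqref{eq:dd}. We refer to Schliserman \& Koren \cite{koren} for general smooth convex losses. These last-iterate results keep the expected step fixed: the samples are identically distributed or, in \cite{dd1}, independent with a common mean. For exponential rates under adaptive sampling, see Gower, Molitor, Moorman \& Needell \cite{gower}. We are not aware of an earlier polynomial loss under \eqref{eq:acc}.

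The closest work in method is \cite{dd1}, from which we take the idea of propagating a function of $M$ backwards in time. The recursion there is linear, apart from a maximum over the spectrum, while ours is of Riccati type. Controlling the noise by a negative power of $M$ is related to the statistical condition number of Jain et al.\ \cite{jain} and to the feature regularity of Berthier, Bach \& Gaillard \cite{berthier}.

It is known that parabolic equations can lose regularity when their coefficients are rough in time. We mention the singular parabolic measures of Fabes \& Kenig \cite{fabes} and the counterexamples to Lions' problem by Fackler \cite{fackler} and Niebel \cite{niebel}. Lemma \ref{lem:flow} below is in the spirit of the weighted maximal regularity estimates of Auscher \& Axelsson \cite{auscher}. Our proofs do not rely on any of these results.

\section{Results}

\subsection{Main Result.}
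The relevant constant is the analogue of $\alpha$ for the power $-1$. We set
$$ \alpha_{-1}=\max_{1\leq i\leq m}\ip{\hat a_i}{(A^TA)^{-1}\hat a_i}\qquad\mbox{and}\qquad N=\alpha_{-1}\|A\|_F^2 .$$
Neither is a condition number: since $A(A^TA)^{-1}A^T$ is a projection, we have $\alpha_{-1}\leq1/\min_i\|a_i\|^2$. If the rows are unit vectors, then $\alpha_{-1}\leq1$ and $N\leq m$, with equality for square matrices. One can think of $k/N$ as the number of passes over the data.

\begin{theorem}\label{thm:upper}
Let $0\leq\delta<1$ and $\kappa=\sqrt{1-\delta^2}$. There is a universal constant $C$ such that, for every consistent system of full column rank, every $\delta$-accurate rule and every $k\geq0$,
\begin{align*}
\E\,\|Ax_k-b\|^2&\leq C\,\|A\|^2\left(1+k/N\right)^{-\kappa}\|x_0-x\|^2,\\
\E\,\|Ax_k-b\|^2&\leq C\,\alpha_{-1}\|A\|^2\left(1+k/N\right)^{1-\kappa}\|Ax_0-b\|^2 .
\end{align*}
\end{theorem}

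The rule may inspect the iterates. For instance, with unit rows one may take a uniform row with probability $1-\delta$, and otherwise the more violated of two uniform rows. For $\delta=0$, the first bound has the rate of \eqref{eq:dd} but is weaker by a factor of order $\alpha_{-1}\|A\|^2$. The second bound then says that the growth factor $1+\alpha/\|A\|_F^2$ does not accumulate over time.

For $\delta>0$, the second bound allows the residual to become arbitrarily large. Our main result is that this happens, and that both bounds are sharp.

\begin{theorem}\label{thm:sharp}
Let $0<\delta<1$ and $\kappa=\sqrt{1-\delta^2}$. There is $c=c(\delta)>0$ with the following property. For every $t\geq1/c$ there are a consistent overdetermined system of full column rank with $\|A\|=1$ and $\alpha_{-1}\leq1/c$, a point $x_0\neq x$, a $\delta$-accurate rule and a time $k$ with $ct\leq k/N\leq t$ such that
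$$ \E\,\|Ax_k-b\|^2\geq c\,\max\left\{t^{-\kappa}\,\|x_0-x\|^2,\ t^{1-\kappa}\,\|Ax_0-b\|^2\right\}.$$
The probabilities used by the rule depend only on the step number and on the rows selected earlier.
\end{theorem}

The system, its size and the rule depend on $t$. The theorem concerns a prescribed stopping time, and it does not say that the residual is large at most times; indeed, $\sum_k\E\|Ar_k\|^2\leq\|A\|_F^2\|r_0\|^2/(1-\delta)$ for every $\delta$-accurate rule.

\subsection{A Sobolev Space Explanation.}
Following \cite{stein2}, read $\|Ar\|$ as the $\dot H^1$ norm of the error. The standard sampling then imitates a heat equation. An inexact rule imitates a heat equation whose conductivity changes in time, and the $\dot H^1$ norm need no longer be controlled. The following lemma is the model for Theorem \ref{thm:upper}. Throughout the paper, $\phi(z)=z/(1+z)$.

\begin{lemma}\label{lem:flow}
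Let $0<\sigma<1$, $\beta=1-\sigma^2$ and $0\prec\Lambda\preceq I$. Let $D(s)$ be a continuous family of symmetric matrices with spectrum in $[(1-\sigma)^2,(1+\sigma)^2]$. If $\dot\rho=-\Lambda^{1/2}D(s)\Lambda^{1/2}\rho$ on $[0,S]$, then
$$ \|\Lambda^{1/2}\rho(S)\|^2\leq\tfrac32\,(1+S)^{-\beta}\|\rho(0)\|^2 .$$
\end{lemma}

\begin{proof}
Put $\tau=1+S-s$, $H=\phi(2\tau\Lambda)$ and $y=\Lambda^{1/2}\rho$. Since $\|D-(1+\sigma^2)I\|\leq2\sigma$,
$$ \ip{Hy}{Dy}\geq(1+\sigma^2)\ip{Hy}{y}-\|Hy\|^2-\sigma^2\|y\|^2=\ip{(H-\sigma^2)(1-H)y}{y}.$$
Using $\tau\,\partial_\tau H=H(1-H)$ and $2\tau\Lambda(1-H)=H$, we obtain
$$ \frac{d}{ds}\Big(\tau^{-\beta}\ip{\rho}{H\rho}\Big)\leq\tau^{-\beta-1}\ip{\rho}{\big[\beta H-H(1-H)-H(H-\sigma^2)\big]\rho}=0 .$$
Finally, $H\preceq I$ at $s=0$ and $H\succeq\frac23\Lambda$ at $s=S$.
\end{proof}

In \S\ref{sec:cascade} we give a self-similar solution with $\dot H^1$ energy $\tau^{-\sigma^2}$, where $\tau$ is the remaining time. This energy sits at eigenvalues of size $1/\tau$, so it moves towards \emph{large} singular values while it grows.

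One might now match the contrasts, $(1+\sigma)^2/(1-\sigma)^2=(1+\delta)/(1-\delta)$, and predict the growth exponent $(1-\kappa)/(1+\kappa)\approx\delta^2/4$. The true exponent is $1-\kappa\approx\delta^2/2$. The difference comes from the noise of the method. By correlating its choices with that noise, a $\delta$-accurate rule can produce the effective conductivities $(1\pm\sigma)^2$ with $\sigma^2=1-\kappa$, and these lie outside $[1-\delta,1+\delta]$.

\subsection{Square Matrices.}
Polynomial growth needs neither tall matrices nor memory. It occurs in the setting of \cite{stein2}, with a symmetric invertible matrix and $\alpha\leq2$.

\begin{theorem}\label{thm:square}
Let $0<\delta<1$ and
$$\gamma=\max\left\{\delta^2/\pi^2,\ 1-11(1-\delta)^{1/3}\right\}.$$
There is $c=c(\delta)>0$ with the following property. For every $t\geq1/c$ there are a symmetric positive definite $A\in\R^{n\times n}$ with unit rows and $\|A\|^2\leq2$, a point $x_0\neq x$, a time $k$ with $t/2\leq k/n\leq t$, and deterministic probabilities
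$$ \frac{1-\delta}{n}\leq p_j(i)\leq\frac{1+\delta}{n}\qquad(0\leq j<k,\ 1\leq i\leq n)$$
such that, if the rows are drawn independently,
$$ \E\,\|Ax_k-b\|^2\geq c\,\max\left\{t^{\gamma-1}\,\|x_0-x\|^2,\ t^{\gamma}\,\|Ax_0-b\|^2\right\}.$$
\end{theorem}

By Theorem \ref{thm:upper}, the worst growth exponent in this class is at most $1-\kappa\leq\delta^2$. It is therefore comparable to $\delta^2$, and it tends to $1$ as $\delta\to1$. We do not know its exact value.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
We write $\theta=1-\kappa$, so that $\theta(2-\theta)=\delta^2$, and we let $\E_k$ denote expectation given the past. The first lemma replaces Steinerberger's inequality.

\begin{lemma}\label{lem:step}
Let $\varepsilon\geq0$, and let $H$ be a symmetric matrix that commutes with $M$ and satisfies $\ip{\hat a_i}{H\hat a_i}\leq\theta+2\varepsilon$ for all $i$. Then
$$ \E_k\ip{r_{k+1}}{Hr_{k+1}}\leq\ip{r_k}{\big[H-2M(H-\theta-\varepsilon)(1+\varepsilon-H)\big]r_k}.$$
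\end{lemma}

\begin{proof}
Let $Z=2H-\theta-2\varepsilon$ and $r=r_k$. Expanding the square gives
\begin{align*}
\E_k\ip{r_{k+1}}{Hr_{k+1}}&=\ip{r}{Hr}-2\ip{Hr}{M_kr}+\sum_ip_k(i)\ip{\hat a_i}{r}^2\ip{\hat a_i}{H\hat a_i}\\
&\leq\ip{r}{Hr}-\ip{Zr}{M_kr}.
\end{align*}
By \eqref{eq:acc}, $M_k=M^{1/2}(I+E)M^{1/2}$ with $\|E\|\leq\delta$. With $y=M^{1/2}r$,
\begin{align*}
\ip{Zr}{M_kr}=\ip{Zy}{(I+E)y}&\geq\ip{Zy}{y}-\tfrac12\|Zy\|^2-\tfrac12\delta^2\|y\|^2\\
&=\tfrac12\ip{(Z-\theta)(2-\theta-Z)y}{y}.
\end{align*}
It remains to note that $Z-\theta=2(H-\theta-\varepsilon)$ and $2-\theta-Z=2(1+\varepsilon-H)$.
\end{proof}

We have $N=\max_i\ip{\hat a_i}{M^{-1}\hat a_i}\geq1/\|M\|\geq1$. For integers $j\geq J:=\lceil625N\rceil$ and $\lambda>0$, define
$$ \varepsilon_j=\sqrt{N/j}\leq\tfrac1{25},\qquad h_j(\lambda)=(1+\varepsilon_j)\,\phi(2j\lambda)-\kappa\,\phi(2\varepsilon_jj\lambda).$$
The first term is the filter from Lemma \ref{lem:flow}. The second lowers it on the large eigenvalues, which is where most of the noise is injected. Clearly
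\begin{equation}\label{eq:hbounds}
(\theta+\varepsilon_j)\,\phi(2j\lambda)\leq h_j(\lambda)\leq(1+\varepsilon_j)\,\phi(2j\lambda).
\end{equation}
Since $\phi(z)\geq1-1/z$, we also have $h_j(\lambda)\leq\theta+\varepsilon_j+1/(2\varepsilon_jj\lambda)$. Therefore
\begin{equation}\label{eq:noise}
\ip{\hat a_i}{h_j(M)\hat a_i}\leq\theta+\varepsilon_j+\frac{N}{2\varepsilon_jj}\leq\theta+2\varepsilon_j .
\end{equation}

\begin{lemma}\label{lem:scalar}
For all $j\geq J$ and $\lambda>0$,
$$ h_j-2\lambda\,(h_j-\theta-\varepsilon_j)(1+\varepsilon_j-h_j)\leq\left(1-\frac{\kappa-22\varepsilon_j}{j}\right)h_{j+1}.$$
\end{lemma}

\begin{proof}
Abbreviate $\varepsilon=\varepsilon_j$, $z=2j\lambda$, $P=\phi(z)$ and $Q=\phi(\varepsilon z)$. The left-hand side is $h_j-R/j$, where
$$ R=z\big(\kappa(1-Q)-(1+\varepsilon)(1-P)\big)\big((1+\varepsilon)(1-P)+\kappa Q\big).$$
The identities $z(1-P)=P$, $z(1-Q)=Q/\varepsilon$ and $Q(1-P)/\varepsilon=P(1-Q)$ give
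\begin{align*}
R&=(1+\varepsilon)\kappa P-(1+\varepsilon)^2P(1-P)-2(1+\varepsilon)\kappa PQ+\kappa^2Q^2/\varepsilon\\
&\geq\kappa P-P(1-P)-\tfrac52\varepsilon P-3\kappa Q+\kappa^2Q^2/\varepsilon .
\end{align*}
When $j$ is replaced by $j+1$, the quantity $P$ increases by at least $P(1-P)/(j+1)$, the quantity $Q$ increases by at most $Q/(2j)$, and $\varepsilon$ decreases by at most $\varepsilon/(2j)$. Since $1/j\leq\varepsilon^2\leq\varepsilon/2$, it follows that
$$ j\,(h_{j+1}-h_j)\geq P(1-P)-\varepsilon P-\tfrac12\kappa Q .$$
Next, we claim that $\frac72\kappa Q-\kappa^2Q^2/\varepsilon\leq7\varepsilon P$. If $z\leq1$, this follows from $Q\leq\varepsilon z\leq2\varepsilon P$. If $z\geq1$, then $P\geq1/2$, while the left-hand side is at most $49\varepsilon/16$. Adding up,
$$ j\,(h_{j+1}-h_j)+R\geq(\kappa-11\varepsilon)P .$$
It suffices to show that the right-hand side is at least $(\kappa-22\varepsilon)h_{j+1}$. If $\kappa\geq11\varepsilon$, this follows from $0\leq h_{j+1}\leq(1+\varepsilon)(1+1/j)P\leq(1+2\varepsilon)P$. Otherwise $\theta\geq1/2$, so $P\leq2h_{j+1}$ by \eqref{eq:hbounds}, and $(\kappa-11\varepsilon)P\geq2(\kappa-11\varepsilon)h_{j+1}$.
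\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:noise} and the two lemmas, for all $l\geq0$ and $j\geq J$,
$$ \E\ip{r_{l+1}}{h_j(M)r_{l+1}}\leq\left(1-\frac{\kappa-22\varepsilon_j}{j}\right)\E\ip{r_l}{h_{j+1}(M)r_l}.$$
We apply this with $j=J+k-l-1$ for $0\leq l<k$. Since $22\sum_{j\geq J}\varepsilon_j/j\leq2$,
$$ \E\ip{r_k}{h_J(M)r_k}\leq e^2\left(\frac{J}{J+k}\right)^{\kappa}\ip{r_0}{h_{J+k}(M)r_0}.$$
We have $1/\|M\|\leq N\leq J\leq626N$ and $\varepsilon_J\geq1/26$. Thus \eqref{eq:hbounds} yields
$$ h_J(M)\succeq\frac{M}{52\,\|M\|}=\frac{A^TA}{52\,\|A\|^2},\qquad h_{J+k}(M)\preceq2I,\qquad h_{J+k}(M)\preceq4(J+k)M .$$
Both estimates follow, the second because $NM=\alpha_{-1}A^TA$.
\end{proof}

\subsection{The reversed cascade}\label{sec:cascade}
Both examples follow the trajectory constructed here. We fix $0<\sigma<1$ and put $\beta=1-\sigma^2$. From now on, $C$ denotes constants that depend only on $\sigma$. The variable $\tau$ is the \emph{remaining} time, and it will decrease from $T$ to $L$.

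\begin{lemma}\label{lem:cascade}
There are $c_\pm>0$ with $c_+^2+c_-^2=1$, depending only on $\sigma$, such that the following holds. For all $T>L\geq1$ there are a dimension $d$, a symmetric $d\times d$ matrix $\Lambda$ with $(LT)^{-1}I\preceq\Lambda\preceq I$, and orthonormal vectors $\xi_+(\tau),\xi_-(\tau)\in\R^d$ of class $C^1$ on $[L,T]$ such that
$$ u_\pm(\tau)=c_\pm\tau^{-\sigma^2/2}\xi_\pm(\tau)\qquad\mbox{and}\qquad\rho=\Lambda^{-1/2}(u_++u_-)$$
satisfy $\ip{\xi_\pm}{\Lambda\xi_\pm}\leq C/\tau$ and
\begin{equation}\label{eq:defect}
\left\|\rho'-\Lambda^{1/2}\big((1+\sigma)^2u_++(1-\sigma)^2u_-\big)\right\|\leq C\,e(\tau),
\end{equation}
where $e(\tau)=\tau^{-1-\sigma^2/2}+(LT)^{-(1+\sigma^2)/2}$.
\end{lemma}

\begin{proof}
\emph{An exact solution.} Let
$$ g_+(z)=\left(\frac12-\frac{1-\sigma}{\sigma}z\right)e^{-\beta z},\qquad g_-(z)=\left(\frac12+\frac{1+\sigma}{\sigma}z\right)e^{-\beta z}.$$
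Their sum is $g(z)=(1+2z)e^{-\beta z}$, and
$$ (1+\sigma)^2g_++(1-\sigma)^2g_-=(1+\sigma^2-2\beta z)e^{-\beta z}=g' .$$
They are orthogonal in $\mathcal H=L^2\big((0,\infty),z^{\sigma^2-1}dz\big)$. To see this, note that
$$g_+g_-=\left(\frac14+z-\frac{\beta}{\sigma^2}z^2\right)e^{-2\beta z}.$$
The probability density proportional to $z^{\sigma^2-1}e^{-2\beta z}$ has first moment $\sigma^2/(2\beta)$ and second moment $\sigma^2(1+\sigma^2)/(4\beta^2)$, and
$$ \frac14+\frac{\sigma^2}{2\beta}-\frac{1+\sigma^2}{4\beta}=0 .$$

Let $w_\pm(\tau)\in\mathcal H$ be the function $\lambda\mapsto g_\pm(\lambda\tau)/\|g\|_{\mathcal H}$. These are $C^1$ curves in $\mathcal H$. By scaling, $w_+(\tau)\perp w_-(\tau)$ and $\|w_\pm(\tau)\|=c_\pm\tau^{-\sigma^2/2}$, where $c_\pm=\|g_\pm\|_{\mathcal H}/\|g\|_{\mathcal H}$. Moreover,
$$ (w_++w_-)'=\lambda f,\qquad\mbox{where}\qquad f=(1+\sigma)^2w_++(1-\sigma)^2w_-=\frac{g'(\lambda\tau)}{\|g\|_{\mathcal H}} .$$

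\emph{Truncating the spectrum.} Let $\lambda_0=1/(LT)$ and $\tilde\lambda=\min\{1,\max\{\lambda,\lambda_0\}\}$, viewed as a multiplication operator. The unit vectors $\hat w_\pm=w_\pm/\|w_\pm\|$ satisfy
$$\langle\hat w_\pm,\tilde\lambda\hat w_\pm\rangle\leq\lambda_0+C/\tau\leq C/\tau\qquad(L\leq\tau\leq T),$$
again by scaling. With $\tilde\lambda$ in place of $\Lambda$ and $w_\pm$ in place of $u_\pm$, the vector in \eqref{eq:defect} equals $\tilde\lambda^{-1/2}(\lambda-\tilde\lambda)f$. Its part on $\{\lambda>1\}$ has norm at most $\|\lambda f\|=C\tau^{-1-\sigma^2/2}$. Since $g'$ is bounded, its part on $\{\lambda<\lambda_0\}$ has norm at most $C\lambda_0^{(1+\sigma^2)/2}$. It vanishes elsewhere.

\emph{Passing to finite dimensions.} Let $\Pi$ run through a sequence of orthogonal projections of finite rank that converges strongly to $I$. Let $\Lambda$ be the restriction of $\Pi\tilde\lambda\Pi$ to the range of $\Pi$, and obtain $\xi_\pm$ from $\Pi\hat w_\pm$ by the Gram--Schmidt process. Strong convergence of uniformly bounded operators is uniform on compact sets, so $\xi_\pm\to\hat w_\pm$ in $C^1([L,T];\mathcal H)$. The operators $\Pi\tilde\lambda\Pi+I-\Pi$ have spectrum in $[\lambda_0,1]$ and converge strongly to $\tilde\lambda$. Hence their powers $\pm1/2$ converge strongly as well. The quantities to be estimated thus converge uniformly on $[L,T]$ to those of the previous step, and the lemma holds with $C$ doubled.
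\end{proof}

We record the size of this trajectory at its two ends,
\begin{equation}\label{eq:ends}
\|\Lambda^{1/2}\rho(T)\|^2=T^{-\sigma^2},\qquad\|\rho(T)\|^2\leq L\,T^{1-\sigma^2},\qquad\|\Lambda^{1/2}\rho(L)\|=L^{-\sigma^2/2}.
\end{equation}
The accumulated effect of the defect will be bounded by
\begin{equation}\label{eq:integral}
\int_L^T(1+\tau-L)^{-\beta/2}e(\tau)\,d\tau\leq CL^{-1/2}.
\end{equation}
For the first term of $e$, bound the weight by $(\tau-L)^{-\beta/2}$ and rescale $\tau$ by $L$. The second term contributes at most $CT^{1-\beta/2}(LT)^{-(1+\sigma^2)/2}=CL^{-(1+\sigma^2)/2}$. Since $\sigma<1$, the bound \eqref{eq:integral} is much smaller than $L^{-\sigma^2/2}$ when $L$ is large, uniformly in $T$.

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Let $\sigma=\sqrt{1-\kappa}$. Then $\beta=\kappa$ and $\delta^2=\sigma^2(2-\sigma^2)\geq\sigma^2$. We apply Lemma \ref{lem:cascade} with $T=t\geq4L$, where $L=L(\sigma)$ is fixed at the end. We work in $\R^d\oplus\R^d\oplus\R^{\nu}$ with $\nu$ large, and we set
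$$ B=\Lambda\oplus I\oplus I,\qquad F=\operatorname{tr}B,\qquad k=\lfloor F(T-L)\rfloor,\qquad\tau_j=T-j/F .$$
The last $\nu$ coordinates absorb unused probability and make the time step $1/F$ small. We take $x=0$ and $b=0$.

\emph{The matrix.} For each step $0\leq j<k$, complete $\xi_1=\xi_+(\tau_j)$ and $\xi_2=\xi_-(\tau_j)$ to an orthonormal basis $\xi_1,\dots,\xi_d$. Put $\sigma_1=\sigma$, $\sigma_2=-\sigma$ and $\sigma_i=0$ for $i\geq3$. Suppressing $j$, define for $1\leq i\leq d$ and $s=\pm1$
$$ f_i=\sqrt{1+\sigma_i}\,\Lambda^{1/2}\xi_i,\qquad\eta_i=\sqrt{1-\sigma_i},\qquad v_{i,s}=(f_i,\ s\eta_ie_i,\ 0),$$
where $e_i$ is the $i$-th coordinate vector of $\R^d$. The rows of $A$ are
\begin{itemize}
\item the vectors $v_{i,s}/(2\sqrt k)$ for all $j,i,s$,
\item the same vectors with $\sigma_i$ replaced by $-\sigma_i$,
\item the last $\nu$ coordinate vectors.
\end{itemize}
For fixed $j$ and $i$, the outer products of the four corresponding rows add up to $k^{-1}(\Lambda^{1/2}\xi_i\xi_i^T\Lambda^{1/2}\oplus e_ie_i^T\oplus0)$. Hence $A^TA=B$, $\|A\|=1$ and $\|A\|_F^2=F$. Each $v=v_{i,s}$, with either sign of $\sigma_i$, satisfies $\ip{v}{B^{-1}v}=2$ and $\|v\|^2\geq1-\sigma$. Therefore $1\leq\alpha_{-1}\leq2/(1-\sigma)$, and $T/C\leq k/N\leq T$.

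\emph{The rule.} The rule stores signs $s_1,\dots,s_d$, all initially $1$. At step $j$ it selects the row parallel to $v_{i,s}$ from the first group with probability
$$ \frac{1-\sigma_i\,s\,s_i}{2}\cdot\frac{\|v_{i,s}\|^2}{F},$$
and in that case it replaces $s_i$ by $s$. These probabilities add up to $(\operatorname{tr}\Lambda+d+\Delta)/F$, where $\Delta=\sigma(\ip{\xi_1}{\Lambda\xi_1}-\ip{\xi_2}{\Lambda\xi_2})\in[-\sigma,\sigma]$. Each of the last $\nu$ rows is selected with probability $(1-\Delta/\nu)/F$. From step $k$ on, the standard sampling is used.

The matrix $M^{-1/2}M_jM^{-1/2}-I$ is block diagonal. It equals $-(\Delta/\nu)I$ on $\R^\nu$. On the plane spanned by $(\xi_i,0,0)$ and $(0,e_i,0)$ it equals
$$ \sigma_i\begin{pmatrix}1&-s_i\sqrt{1-\sigma_i^2}\\-s_i\sqrt{1-\sigma_i^2}&-1\end{pmatrix},$$
which has norm $|\sigma_i|\sqrt{2-\sigma_i^2}\leq\delta$. The rule is thus $\delta$-accurate, whatever the stored signs are.

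\emph{A closed equation for the mean.} An error of the form $r=(y,z,0)$ keeps this form. We attach the stored signs to it by setting $\tilde z_i=s_iz_i$ and $Y=(y,\tilde z)$. Then
$$ \|Ar\|=|Y|_*:=\big(\|\Lambda^{1/2}y\|^2+\|\tilde z\|^2\big)^{1/2}.$$
Suppose $v=v_{i,s}$ is selected, and put $\omega=ss_i$. Then $\ip{v}{r}=\ip{f_i}{y}+\omega\eta_i\tilde z_i$, and the update is
$$ y\mapsto y-\frac{\ip{v}{r}}{\|v\|^2}f_i,\qquad\tilde z_i\mapsto\omega\tilde z_i-\frac{\ip{v}{r}}{\|v\|^2}\eta_i .$$
Given $i$ and the past, $\omega$ has mean $-\sigma_i$. Also, $\|v\|^2=\|f_i\|^2+\eta_i^2$. Consequently $\E_jY_{j+1}=(I-K_j/F)Y_j$ for the \emph{deterministic} linear map $K_j(y,\tilde z)=(y^*,z^*)$ given by
\begin{align*}
y^*&=\sum_{i=1}^df_i\big(\ip{f_i}{y}-\sigma_i\eta_i\tilde z_i\big),\\
z_i^*&=(1+\sigma_i)\|f_i\|^2\tilde z_i+\eta_i\big(\ip{f_i}{y}+\eta_i\tilde z_i\big).
\end{align*}
Let $U_j=(I-K_{k-1}/F)\cdots(I-K_j/F)$, with $U_k=I$. For any $Y\in\R^{2d}$, the vector $U_jY$ is the mean of $Y_k$ when the process is started at step $j$ from the error $(Y,0)$ with all signs equal to $1$. Jensen's inequality, Theorem \ref{thm:upper} and $N\leq CF$ give
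\begin{equation}\label{eq:stable}
|U_jY|_*\leq C\left(1+\frac{k-j}{F}\right)^{-\beta/2}\|Y\| .
\end{equation}

\emph{The mean follows the cascade.} Define $V(\tau)=(\rho(\tau),\zeta(\tau))$ by
$$ \zeta_1=-\sqrt{\tfrac{1+\sigma}{1-\sigma}}\;c_+\tau^{-\sigma^2/2},\qquad\zeta_2=-\sqrt{\tfrac{1-\sigma}{1+\sigma}}\;c_-\tau^{-\sigma^2/2},\qquad\zeta_i=0\quad(i\geq3).$$
At $\tau=\tau_j$ we then have $\ip{f_i}{\rho}+\eta_i\zeta_i=0$ for every $i$. The first component of $K_jV(\tau_j)$ is therefore
$$ \sum_i(1+\sigma_i)\ip{f_i}{\rho}f_i=\Lambda^{1/2}\big((1+\sigma)^2u_++(1-\sigma)^2u_-\big).$$
The second component has entries $(1+\sigma_i)\|f_i\|^2\zeta_i$. Its norm is at most $C\tau^{-1-\sigma^2/2}$, because $\|f_1\|^2,\|f_2\|^2\leq C/\tau$. The same bound holds for $\|\zeta'\|$. Together with \eqref{eq:defect}, this shows that $\|V'(\tau_j)-K_jV(\tau_j)\|\leq Ce(\tau_j)$.

The curve $V$ is of class $C^1$ and does not depend on $\nu$. Hence, as $\nu\to\infty$,
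$$ \big\|V(\tau_{j+1})-(I-K_j/F)V(\tau_j)\big\|\leq\frac{Ce(\tau_j)+o(1)}{F}$$
uniformly in $j$. We start from $r_0=(V(T),0)$. Telescoping and using \eqref{eq:stable},
$$ |\E Y_k-V(\tau_k)|_*\leq\frac CF\sum_{j=0}^{k-1}\left(1+\frac{k-j-1}{F}\right)^{-\beta/2}\big(e(\tau_j)+o(1)\big).$$
As $\nu\to\infty$, we have $\tau_k\to L$, and the right-hand side converges to $C$ times the integral in \eqref{eq:integral}. By \eqref{eq:ends},
$$ \liminf_{\nu\to\infty}|\E Y_k|_*\geq L^{-\sigma^2/2}-CL^{-1/2}.$$
We fix $L=L(\sigma)$ so that this is at least $\frac34L^{-\sigma^2/2}$. For large $\nu$, we conclude that
$$\E\|Ar_k\|^2\geq|\E Y_k|_*^2\geq\tfrac14L^{-\sigma^2}.$$
On the other hand, \eqref{eq:ends} and the definition of $\zeta$ give $\|Ar_0\|^2\leq CT^{-\sigma^2}$ and $\|r_0\|^2\leq CT^{1-\sigma^2}$. Since $T=t$ and $\sigma^2=1-\kappa$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:square}}
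\begin{proof}
\emph{Choice of weights.} Let $0<\omega\leq\pi/2$. Given orthonormal $\xi_\pm\in\R^d$, define a weight on $\R^d$ by
$$ W(g)=\begin{cases}1+\delta&\mbox{if }|\ip{g}{\xi_-}|<\tan(\omega/2)\,|\ip{g}{\xi_+}|,\\1-\delta&\mbox{otherwise.}\end{cases}$$
Let $G$ be a standard Gaussian vector. By symmetry and polar coordinates, the matrix $\E\,W(G)GG^T$ has the eigenvectors $\xi_\pm$ with eigenvalues
$$ \mu_\pm=1-\delta+\frac{2\delta}{\pi}(\omega\pm\sin\omega),$$
and it equals $(\mu_++\mu_-)/2$ times the identity on their orthogonal complement. We write $\mu_\pm=\mu(1\pm\sigma)^2$, that is,
$$ \mu=\left(\frac{\sqrt{\mu_+}+\sqrt{\mu_-}}{2}\right)^2\leq1,\qquad\sigma=\frac{\mu_+-\mu_-}{4\mu}\in(0,1).$$
For $\omega=\pi/2$ we get $\sigma\geq\delta/\pi$. For $\delta\geq1/2$ and $\omega=(1-\delta)^{1/3}$, we have $\mu_-\leq2\omega^3$ and $\mu_+\geq\omega/\pi$, so that $1-\sigma^2\leq4\sqrt{\mu_-/\mu_+}\leq11\omega$. For $\delta<1/2$, the second term in the definition of $\gamma$ is negative. In all cases we can fix $\omega$, depending only on $\delta$, so that $\sigma^2\geq\gamma$.

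\emph{The limiting flow.} We apply Lemma \ref{lem:cascade} with this $\sigma$ and with $T=\mu t\geq4L$. Let $W_\tau$ be the weight attached to $\xi_\pm(\tau)$, and let $D(\tau)=\mu^{-1}\E\,W_\tau(G)GG^T$. This family is continuous, its spectrum lies in $[(1-\sigma)^2,(1+\sigma)^2]$, and $D\xi_\pm=(1\pm\sigma)^2\xi_\pm$. Let $y$ solve
\begin{equation}\label{eq:ode}
y'(\tau)=\Lambda^{1/2}D(\tau)\Lambda^{1/2}y(\tau),\qquad y(T)=\rho(T).
\end{equation}
In the time variable $s=T-\tau$ this is the equation of Lemma \ref{lem:flow}. That lemma, Duhamel's formula, \eqref{eq:defect} and \eqref{eq:integral} show that
$$\|\Lambda^{1/2}(y(L)-\rho(L))\|\leq CL^{-1/2}.$$
We fix $L=L(\sigma)$ so large that $\|\Lambda^{1/2}y(L)\|>\frac12L^{-\sigma^2/2}$. This strict inequality persists if $W_\tau$ and $D(\tau)$ are frozen on each interval of a sufficiently fine partition of $[L,T]$. We make this replacement, so that only finitely many weights occur.

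\emph{The matrix and the probabilities.} By the strong law of large numbers, there is a fixed sequence $g_1,g_2,\ldots\in\R^d$ such that, as $\nu\to\infty$,
$$ \frac1\nu\sum_{i\leq\nu}g_ig_i^T\to I,\qquad\frac1\nu\sum_{i\leq\nu}W_\tau(g_i)g_ig_i^T\to\mu D(\tau),\qquad\max_{i\leq\nu}\frac{\|g_i\|^2}{\nu}\to0,$$
with the second limit uniform in $\tau$. Let $\nu\geq d$ be large, let $n=4\nu$, and decompose $\R^n=\R^d\oplus\R^\nu\oplus\R^{2\nu}\oplus\R^{\nu-d}$. With $f_i=\Lambda^{1/2}g_i/\sqrt{2\nu}$, let $A_0$ be the $n\times n$ matrix whose rows are the unit vectors
$$ a_{i,\pm}=\Big(f_i,\ \pm\sqrt{1-\|f_i\|^2}\;e_i,\ 0,\ 0\Big)\qquad(1\leq i\leq\nu)$$
together with the $2\nu$ coordinate vectors of the third summand. Then $A_0^TA_0$ is block diagonal. Its first block converges to $\Lambda$ and the others have norm at most $2$. Hence $\|A_0\|^2\leq2$ for large $\nu$.

Let $k=\lfloor n(T-L)/\mu\rfloor$, so that $t/2\leq k/n\leq t$ for large $\nu$. At step $j$, with $\tau_j=T-\mu j/n$, we give each of the two rows $a_{i,\pm}$ the probability $W_{\tau_j}(g_i)/n$. We give each remaining row the probability $(2-\overline W)/n$, where $\overline W=\nu^{-1}\sum_iW_{\tau_j}(g_i)$. These numbers add up to $1$ and lie in $[(1-\delta)/n,(1+\delta)/n]$.

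We start from $r_0=(\rho(T),0,0,0)$. The draws are independent, and $a_{i,+}$ and $a_{i,-}$ are equally likely. Therefore $\E r_j=(y_j,0,0,0)$, where
$$ y_{j+1}=y_j-\frac1n\,\Lambda^{1/2}\Big(\frac1\nu\sum_{i\leq\nu}W_{\tau_j}(g_i)g_ig_i^T\Big)\Lambda^{1/2}y_j .$$
This is an Euler scheme for \eqref{eq:ode} in the fixed space $\R^d$, with step $\mu/n\to0$ and uniformly convergent, piecewise constant coefficients. Thus $y_k\to y(L)$. Using Jensen's inequality and \eqref{eq:ends}, we obtain for large $\nu$
\begin{equation}\label{eq:final}
\E\|A_0r_k\|^2>\tfrac14L^{-\sigma^2},\qquad\|A_0r_0\|^2<2T^{-\sigma^2},\qquad\|r_0\|^2\leq L\,T^{1-\sigma^2}.
\end{equation}

\emph{Symmetry and invertibility.} Let $\Gamma=A_0A_0^T$, which has unit diagonal. By the polar decomposition, an orthogonal change of variables turns $A_0$ into $\Gamma^{1/2}$. For $0<\varepsilon<1$, the matrix
$$A=\big((1-\varepsilon)\Gamma+\varepsilon I\big)^{1/2}$$
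is symmetric and positive definite, has unit rows, and satisfies $\|A\|^2\leq2$. With $r_0$, $k$ and the probabilities fixed, the quantities in \eqref{eq:final} depend continuously on the matrix. So \eqref{eq:final} holds for $A$ when $\varepsilon$ is small. We take $x=0$ and $b=0$. Since $T=\mu t$ and $\sigma^2\geq\gamma$, the theorem follows.
\end{proof}

\end{document}
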